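# Geometry of Privacy and Composition: When Composable Privacy Cones Reduce to Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Conic privacy definitions such as pufferfish give an algorithm credit for what the attacker does not know, so they can allow much more accurate releases than differential privacy. We show that little of this advantage survives composition if the guarantee does not depend on how record values are labeled.

Let each of $n$ records take $q\ge3$ values. Fix one attacker, whose prior is arbitrary except that each value of each record is possible. Suppose that any $k$ runs of an algorithm, on relabeled copies of the data, change this attacker's odds about a record by a factor of at most $e^B$. Then, for any query, a pure differentially private algorithm with parameter $(B+1)\,\mathrm{polylog}(n)/k$ has the same utility under the prior, up to any constant additive error. This assumes that $q$ and the numbers of answers and outputs are polynomial in $n$. For independent records, a converse holds with parameter $B/k$, and an approximate guarantee gives an analogous result with $\sqrt k$ in place of $k$.

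We remove the size restrictions when records may also be reordered, the prior has full support, and leakage grows at a small linear rate for all $k$. Finally, without any symmetry, we classify the amortized costs of all finite-valued composable conic privacy measures on a finite domain.

## 1 Introduction

Organizations that publish statistics must decide whom they are protecting the data from. Differential privacy [2] protects each record against an attacker who knows all the others. Real attackers usually know much less. Pufferfish [3], noiseless privacy [4] and coupled-worlds privacy [5] were designed in part to convert this uncertainty into accuracy, and they sometimes allow exact answers.

Lin and Kifer [1] placed differential privacy and pufferfish in one geometric class, the *conic* privacy definitions. They asked which features of the problem of maximizing utility subject to privacy persist as the definition changes. Their results concern the shape of an optimal algorithm. We study the optimal value: can a different cone provide more utility than differential privacy when the data will be used more than once?

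Pufferfish does not compose in general [3], although particular mechanisms do [6]. Two recent papers are closest to ours. Bai et al. [7] show that linear composition of pufferfish mechanisms requires inequalities in the style of differential privacy. Blanc, Pires and Pitassi [8] show that four axioms, including preprocessing and strong composition, make a privacy measure equivalent to differential privacy for statistical tasks, up to polynomial factors in sample size.

Our main theorem produces a differentially private algorithm on the same $n$ records. It needs one attacker, who may have a correlated prior and need not know any record. It also needs only one finite number $k$ of releases, whose total leakage may be constant. For problems of polynomial size, the resulting privacy parameter is within a polylogarithmic factor of what one gets by dividing the budget among $k$ differentially private releases. To our knowledge, no reduction with these properties was known.

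The structural assumption is that the guarantee continues to hold when the values of each record are renamed. Some assumption of this kind is necessary, and so is our requirement that records take at least three values.

Section 2 fixes notation, and Section 3 defines composability. Section 4 proves the main theorem, shows that a logarithmic loss is unavoidable, and treats a non-conic variant for independent records. Section 5 shows that, under stronger assumptions, the algorithm itself is close to a differentially private one on every dataset, whatever its range. Section 6 drops all symmetry and classifies composable cones by their amortized cost.

## 2 Notation and Terminology

Records take values in a set $X$ of size $q\ge3$, and the set of datasets is $\mathbb I=X^n$. We write $d(x,y)$ for Hamming distance and $x^{i\to a}$ for $x$ with record $i$ set to $a$. A function $p$ on $\mathbb I$ is *$\tau$-Lipschitz* if $|p(x)-p(y)|\le\tau\,d(x,y)$ for all $x,y$. The constants in $O(\cdot)$ are absolute.

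An algorithm $\mathfrak M$ has domain $\mathbb I$ and a finite range $\Omega$ with $|\Omega|\ge2$. Following [1], we view it as a matrix whose *rows* are the vectors
$$f_\omega(x)=P(\mathfrak M(x)=\omega).$$
Products and powers of vectors are taken coordinatewise. The algorithm is *$\eta$-differentially private* if $f_\omega(x)\le e^\eta f_\omega(y)$ for all $\omega$ whenever $d(x,y)=1$.

**Operator 2.1** ($\mathfrak M_1\otimes\dots\otimes\mathfrak M_k$). *This algorithm runs $\mathfrak M_1,\dots,\mathfrak M_k$ on the same input, with independent randomness, and returns all the outputs. Each of its rows is a product of one row from each $\mathfrak M_j$.*

**Operator 2.2** ($\mathfrak M\circ h$). *A* relabeling *is a map $hx=(h_1(x_1),\dots,h_n(x_n))$ in which every $h_i$ is a permutation of $X$. A* symmetry *is a relabeling followed by a permutation of the $n$ positions. In both cases, $\mathfrak M\circ h$ runs $\mathfrak M$ on $hx$.*

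A *prior* is a distribution $\pi$ on $\mathbb I$ with $\pi(x_i=a)>0$ for all $i$ and $a$. Expectations over $x$ are taken under $\pi$. A *query* is a map $Q:\mathbb I\to V$, where $V$ is finite and $|V|\ge2$.

We say that $\mathfrak M'$ *$\alpha$-matches $\mathfrak M$ on $Q$* if, for $x\sim\pi$, the pairs $(Q(x),\mathfrak M(x))$ and $(Q(x),\mathfrak M'(x))$ are within total variation distance $\alpha$. Every gain function of the true answer and the output, with values in $[0,1]$, then has the same expectation under both algorithms up to $\alpha$. Throughout, $0<\alpha<1$.

## 3 Composable Conic Privacy Definitions

**Definition 3.1** (Privacy Cone [1]). *A* privacy cone *is a closed convex cone in $\mathbb R^{\mathbb I}_{\ge0}$ that contains $\vec1$. The corresponding* conic privacy definition *accepts the algorithms whose rows all lie in the cone.*

We use the cone that protects individual records against a single attacker.

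**Definition 3.2** (Pufferfish Cone [3]). *For a prior $\pi$ and $B\ge0$, the cone $\mathrm P(\pi,B)$ consists of the vectors $F\ge0$ such that*
$$E[F(x)\mid x_i=a]\le e^B\,E[F(x)\mid x_i=b]\qquad\text{for all } i,a,b.$$

An output whose row lies in $\mathrm P(\pi,B)$ changes the odds between two values of a record by a factor of at most $e^B$.

**Definition 3.3** (Composability). *$\mathfrak M$ is $(k,B)$-*composable *for $\pi$ if, for all relabelings $h^1,\dots,h^k$, every row of $(\mathfrak M\circ h^1)\otimes\dots\otimes(\mathfrak M\circ h^k)$ lies in $\mathrm P(\pi,B)$. It is* symmetrically $(k,B)$-composable *if this holds for all symmetries $h^1,\dots,h^k$.*

Consider any privacy definition that is closed under relabeling and promises that $k$ of its algorithms together leak at most $B$ to this attacker. All its algorithms are $(k,B)$-composable, so our results apply to them.

If $\pi$ is a product distribution, differential privacy implies pufferfish with the same parameter [3]. In that case every $(B/k)$-differentially private algorithm is symmetrically $(k,B)$-composable.

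Relabelings are bijections, so they do not reduce the attacker's uncertainty. In particular, they cannot overwrite the other records with known values. For the uniform prior they preserve $\mathrm P(\pi,B)$, so $\mathfrak M\circ h$ is exactly as private as $\mathfrak M$.

Two examples, with the uniform prior and $n\ge2$, explain our assumptions.

- *Repetition alone is not enough.* The exact sum of the records modulo $q$ can be released any number of times with $B=0$. An $\eta$-differentially private algorithm guesses this sum with probability at most $e^\eta/(e^\eta+q-1)$.
- *Two values are not enough.* If $q=2$, releasing the dataset up to complementation of all its bits is $(k,0)$-composable for every $k$. This release reveals $x_1\oplus x_2$ exactly.

Let $\mathrm C_{\mathfrak M}$ be the cone generated by the vectors $f_\omega\circ h$, over all outputs $\omega$ and relabelings $h$. In the symmetric case we let $h$ range over all symmetries.

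**Lemma 3.4.** *If $\mathfrak M$ is (symmetrically) $(k,B)$-composable, then $\varphi^k\in\mathrm P(\pi,B)$ for every $\varphi\in\mathrm C_{\mathfrak M}$.*

*Proof:* Expanding $\varphi^k$ gives a nonnegative combination of products of $k$ generators. Each product is a row of one of the compositions in Definition 3.3, and $\mathrm P(\pi,B)$ is a convex cone. □

The terms of this expansion are rows of different algorithms. We may add them because the guarantee is conic.

## 4 Utility under Bounded Composition

A *test* is a function $U:\Omega\to[0,1]$. Its mean on input $x$ is $p_U(x)=\sum_\omega U(\omega)f_\omega(x)$. We first show that it suffices to approximate each $p_U$ by a Lipschitz function. The proof uses the exponential mechanism [9] in the manner of Blum, Ligett and Roth [10].

**Lemma 4.1.** *Let $Q:\mathbb I\to V$ be a query and let $\tau>0$. Suppose that for every test $U$ there is a $\tau$-Lipschitz function $\tilde p_U$ with $E|p_U-\tilde p_U|\le\alpha/(4|V|)$. Then some $\eta$-differentially private algorithm $\alpha$-matches $\mathfrak M$ on $Q$, where $\eta=O(\tau\ln|V|\ln|\Omega|/\alpha^3)$.*

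*Proof:* Set $t=\lceil8\ln(4|V|)/\alpha^2\rceil$ and $\eta=8\tau t\ln|\Omega|/\alpha$. Fix a gain function $g:V\times\Omega\to[0,1]$. Let $p_v$ and $\tilde p_v$ correspond to the test $g(v,\cdot)$, and put $\xi(x)=\sum_v|p_v(x)-\tilde p_v(x)|$. Then $E\xi\le\alpha/4$.

For $w\in\Omega^t$, define
$$s(x,w)=\max_v\Big|\tilde p_v(x)-\frac1t\sum_{j=1}^t g(v,w_j)\Big|.$$
The algorithm $\mathfrak M_g$ chooses $w$ with probability proportional to $\exp(-\eta s(x,w)/(2\tau))$ and outputs a uniformly random entry of $w$. It is $\eta$-differentially private because $s$ is $\tau$-Lipschitz in $x$.

By Hoeffding's inequality, $t$ independent outputs of $\mathfrak M(x)$ estimate every $p_v(x)$ to within $\alpha/4$ with probability at least $1/2$. Hence $\min_w s(x,w)\le\alpha/4+\xi(x)$. By the Gibbs variational principle, the expected score exceeds the minimum by at most $(2\tau/\eta)\,t\ln|\Omega|=\alpha/4$.

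For every $v$, the mean of $g(v,\mathfrak M_g(x))$ is therefore within $\alpha/2+2\xi(x)$ of $p_v(x)$. Taking $v=Q(x)$ and averaging over $x$ gives
$$E\,g(Q(x),\mathfrak M(x))-E\,g(Q(x),\mathfrak M_g(x))\le\alpha.$$

The left side is affine in $g$ and in the second algorithm. The gain functions form a compact convex set, and so do the $\eta$-differentially private algorithms with range $\Omega$. By the minimax theorem, a single algorithm satisfies the inequality for every $g$. This is the required total variation bound. □

The following is our main result.

**Theorem 4.2.** *Let $q\ge3$, let $\pi$ be any prior, and let $\mathfrak M$ be $(k,B)$-composable for $\pi$. For every query $Q:\mathbb I\to V$, some $\eta$-differentially private algorithm $\alpha$-matches $\mathfrak M$ on $Q$, where*
$$\eta=O\!\left(\frac{B+\ln(nq|V|/\alpha)}{k}\cdot\frac{\ln|V|\,\ln|\Omega|}{\alpha^3}\right).$$

*Proof:* Fix a test $U$ and write $p=p_U$. Call a relabeling an *$r$-swap* if it transposes two values in each of $r$ records and is the identity on the other records.

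**Step 1:** We show that every $r$-swap $h$ satisfies
$$E\big[(1+p(x)-p(hx))^k\big]\le e^{2Br}.\tag{1}$$
The vector
$$\varphi_h=1+p-p\circ h=\sum_\omega U(\omega)f_\omega+\sum_\omega(1-U(\omega))\,f_\omega\circ h$$
lies in $\mathrm C_{\mathfrak M}$. By Lemma 3.4, $\varphi_h^k\in\mathrm P(\pi,B)$. For any vector in this cone, the conditional mean given $x_i=a$ and the unconditional mean are within a factor $e^B$ of each other.

Let $i$ be a record on which $h$ is a transposition. Since $q\ge3$, the transposition fixes some value $a$. Let $h'$ be the $(r-1)$-swap obtained by replacing $h_i$ with the identity. When $x_i=a$ we have $hx=h'x$. Consequently,
$$E[\varphi_h^k]\le e^BE[\varphi_h^k\mid x_i=a]=e^BE[\varphi_{h'}^k\mid x_i=a]\le e^{2B}E[\varphi_{h'}^k].$$
For the identity map, $\varphi_h=\vec1$, so (1) follows by induction. Each conditioning is removed before the next is introduced, which is why correlations in $\pi$ do not matter.

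**Step 2:** Set $\beta=\alpha/(4|V|)$ and
$$\tau=\frac{2\,\big(2B+\ln(2nq^2/\beta)\big)}{k}.$$
Let $\Gamma$ be the set of $x$ such that $|p(x)-p(y)|\le\tau\,d(x,y)$ for *every* $y\in\mathbb I$. We show that $\pi(\Gamma)\ge1-\beta$.

If $d(x,y)=r$, then $y=hx$ for some $r$-swap $h$. There are at most $(nq^2/2)^r$ such maps. No violation is possible if $r\tau\ge1$. Otherwise $1+r\tau\ge e^{r\tau/2}$. Applying Markov's inequality to (1), for the tests $U$ and $1-U$, gives
$$\pi\big(|p(x)-p(hx)|>r\tau\big)\le2e^{2Br-kr\tau/2}=2\Big(\frac{\beta}{2nq^2}\Big)^r.$$
Summing over $h$ and $r$ yields $1-\pi(\Gamma)\le2\sum_{r\ge1}(\beta/4)^r\le\beta$.

**Step 3:** Define
$$\tilde p(y)=\min\Big\{1,\ \min_{x\in\Gamma}\big(p(x)+\tau\,d(x,y)\big)\Big\}.$$
This function is $\tau$-Lipschitz, takes values in $[0,1]$, and equals $p$ on $\Gamma$. Thus $E|p-\tilde p|\le\beta$, and Lemma 4.1 completes the proof. □

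The new algorithm is private on all datasets, although its utility is measured under $\pi$. It may depend on $\pi$ and $Q$, and we make no claim about its running time. Composability is preserved by post-processing, so $\Omega$ can be taken to be the analyst's set of possible decisions.

Suppose that $q$, $|V|$ and $|\Omega|$ are polynomial in $n$ and that $\alpha$ is constant. For independent records, the theorem then brackets the design problem. The best expected gain of a $(k,1)$-composable algorithm is at least that of $(1/k)$-differential privacy. It is at most that of $(\mathrm{polylog}(n)/k)$-differential privacy, plus $\alpha$.

The term $\ln n$ cannot be replaced by $o(\ln n)$, as the tribes function [11] shows.

**Example 4.3.** Let $X=\{0,1,2\}$, let $\pi$ be uniform, and divide $n=w3^w$ records into blocks of size $w$. Let $Q(x)=1$ if some block is all zeros, and $Q(x)=0$ otherwise. Let $\mathfrak M$ report $Q(x)$ with error probability $1/10$.

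Take $k=\lfloor w/4\rfloor=\Theta(\ln n)$. The entries of a row of a $k$-fold composition differ by a factor of at most $9^k\le3^{w/2}$. Record $i$ affects the row only if one of the $k$ relabelings makes the rest of its block zero. This has probability at most $k3^{1-w}$. So $\mathfrak M$ is $(k,B)$-composable with $B=3k\,3^{-w/2}=o(1)$.

The probabilities of having no zero block and of having exactly one both tend to $1/e$. Draw a dataset with exactly one zero block, and change a random entry of that block to a random nonzero value. Relative to $\pi(\cdot\mid Q=0)$, the result has density proportional to the number of blocks with exactly one nonzero entry. That number is binomial with mean at least $2w$, so the two distributions are $o(1)$ apart in total variation.

It follows that a $1$-differentially private algorithm errs with probability at least $e^{-2}-o(1)$, which exceeds $0.13$ for large $w$. Matching $\mathfrak M$ with $\alpha=0.03$ therefore requires $\eta>1$.

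We next consider a non-conic guarantee.

**Definition 4.4** (Approximate Composability). *$\mathfrak M$ is $(k,B,\delta)$-*composable *for $\pi$ if every composition $\mathfrak N$ of $k$ relabeled copies of $\mathfrak M$ satisfies*
$$P(\mathfrak N(x)\in S\mid x_i=b)\le e^BP(\mathfrak N(x)\in S\mid x_i=a)+\delta$$
*for all sets of outputs $S$ and all $i,a,b$.*

**Theorem 4.5.** *Let $q\ge3$ and $k\ge2$, let $\pi$ be a product prior, and let $Q:\mathbb I\to V$ be a query. Suppose that $\mathfrak M$ is $(k,B,\delta)$-composable for $\pi$ with $\delta\le\alpha/(32n|V|)$. Then some $\eta$-differentially private algorithm $\alpha$-matches $\mathfrak M$ on $Q$, where*
$$\eta=O\!\left(\sqrt{\frac{B+\ln(n|V|/\alpha)}{k}}\cdot\frac{\ln|V|\,\ln|\Omega|}{\alpha^3}\right).$$

*Proof:* Put $\zeta=\alpha/(32n|V|)$, $m=\lfloor k/2\rfloor$ and $\tau=2\sqrt{(B+\ln(2/\zeta))/m}$. Fix a test $U$ with mean $p$. Let $x^{(i)}$ be $x$ with record $i$ independently resampled, and define
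$$D_i^\theta(p)=E\big(|p(x)-p(x^{(i)})|-\theta\big)_+.$$

**Step 1:** We show that $D_i^\tau(p)\le4\zeta$. Let $h$ transpose $b$ and $c$ in record $i$, and let $a$ be a third value. Run $\mathfrak M$ on $x$ and on $hx$, $m$ times each. Let $Z$ be the difference between the two averages of $U$.

Given $x$, Hoeffding's inequality shows that $Z$ deviates from $p(x)-p(hx)$ by $\tau/2$ or more with probability at most $2e^{-m\tau^2/4}=e^{-B}\zeta\le1/2$. If $x_i=a$, then $hx=x$, so $P(|Z|\ge\tau/2\mid x_i=a)\le e^{-B}\zeta$. Composability now gives $P(|Z|\ge\tau/2\mid x_i=b)\le2\zeta$. Therefore
$$\pi\big(|p(x)-p(x^{i\to c})|\ge\tau\ \big|\ x_i=b\big)\le4\zeta.$$
Averaging over $b$ and $c$ proves the claim.

**Step 2:** We repair $p$ one coordinate at a time, as in Lipschitz testing [13]. For a function $u$ of record $i$ alone, let $t$ be the least solution of
$$E(t-u)_+=E(u-t-2\tau)_+.\tag{2}$$
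Let $Ru$ be $u$ clipped to $[t,t+2\tau]$. The operator $R$ preserves means and commutes with adding constants. It also preserves order, because increasing $u$ cannot decrease $t$.

We now use an argument of Crandall and Tartar [14]. Given $u$ and $u'$, put $u''=\max(u,u'+\theta)$. Then
$$E(Ru-Ru'-\theta)_+\le E(Ru''-Ru'-\theta)=E(u-u'-\theta)_+.$$
Let $R_i$ apply $R$ along coordinate $i$, for each setting of the other records. Since $\pi$ is a product distribution, the last inequality shows that $R_i$ does not increase $D_j^\theta$ for any $j\ne i$ and $\theta\ge0$. It also makes $D_i^{2\tau}$ zero.

The change $E|Ru-u|$ is twice the common value in (2). For every real $z$, that value is at most $E(|u-z|-\tau)_+$: use the right side of (2) if $z\le t+\tau$, and the left side otherwise. Hence $E|R_ip'-p'|\le2D_i^\tau(p')$ for every function $p'$ on $\mathbb I$.

Let $\tilde p=R_n\cdots R_1p$. Every $D_i^{2\tau}(\tilde p)$ is zero and $\pi$ has full support, so $\tilde p$ is $2\tau$-Lipschitz. Moreover,
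$$E|p-\tilde p|\le2\sum_iD_i^\tau(p)\le8n\zeta=\frac{\alpha}{4|V|}.$$
Lemma 4.1 completes the proof. □

Conversely, let $B\le1$ and $0<\delta\le1/2$. By advanced composition [12], differential privacy with a parameter of order $B/\sqrt{k\ln(1/\delta)}$ implies $(k,B,\delta)$-composability for product priors. For problems of polynomial size, the conic and approximate guarantees thus lead back to the two familiar composition rates of differential privacy, up to logarithmic factors.

## 5 Arbitrary Ranges under Linear Composition

Theorem 4.2 weakens when answers and outputs are long. If records may also be reordered and the prior has full support, we can remove the dependence on the query and the range. The cost is a term that vanishes as $k$ grows. Let $\pi_{\min}=\min_x\pi(x)$, and identify $X$ with the integers modulo $q$.

**Theorem 5.1.** *Let $q\ge3$, $\pi_{\min}>0$ and $0<\epsilon\le1/20$. Suppose that one of the following holds.*

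*(i) $\mathfrak M$ is symmetrically $(k,k\epsilon)$-composable for $\pi$, for every $k$.*

*(ii) $\mathfrak M$ is symmetrically $(k,B)$-composable for $\pi$, and $B+\ln(1/\pi_{\min})\le k\epsilon$.*

*Then for every $\alpha$ there is a random vector $N$, independent of the data, such that $\mathfrak M'(x)=\mathfrak M(x+N)$ is $(10\epsilon/\alpha)$-differentially private and*
$$P(\mathfrak M'(x)=\omega)\ge(1-\alpha)\,P(\mathfrak M(x)=\omega)\qquad\text{for all }x,\omega.$$
*In particular, $\mathfrak M'(x)$ and $\mathfrak M(x)$ are within total variation distance $\alpha$ for every $x$.*

*Proof:* Here $\mathrm C_{\mathfrak M}$ is invariant under all symmetries.

**Step 1:** We show that one record can be changed at small cost, provided that the others are perturbed at random. Under (ii), Lemma 3.4 gives, for $\varphi\in\mathrm C_{\mathfrak M}$,
$$\pi_{\min}\,\varphi(\vec0)^k\le E[\varphi^k\mid x_1=0]\le e^B\max_{y:\,y_1=1}\varphi(y)^k.$$
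Thus $\varphi(\vec0)\le e^\epsilon\max_{y:\,y_1=1}\varphi(y)$. Under (i), the same bound follows by letting $k\to\infty$.

Apply the minimax theorem to the convex hull of the generators of $\mathrm C_{\mathfrak M}$. It gives a single distribution $\nu$ on $\{y:y_1=1\}$ such that $\varphi(\vec0)\le e^\epsilon E_\nu\varphi$ for all $\varphi\in\mathrm C_{\mathfrak M}$. We may average $\nu$ over the symmetries that fix $\vec0$ and leave record 1 untouched. After this averaging, $\nu(y)$ depends only on the number of nonzero entries among $y_2,\dots,y_n$.

Symmetries carry this inequality to any dataset $y$, any record $j$, and any new value different from $y_j$. Since $q\ge3$, we can reach any value $b$, including $y_j$, in exactly two such changes. Therefore every row $f$ of $\mathfrak M$ satisfies
$$f(y)\le e^{2\epsilon}\,E f(y^{j\to b}+T_j)\qquad\text{for all }y,j,b.\tag{3}$$
Here $T_j$ is the sum of the two independent perturbations, and it is zero in position $j$. On the other positions its law does not depend on $j$, $y$, $b$ or $f$. This law is invariant under permuting those positions, and under permuting the nonzero values in any one position. Both properties hold for one perturbation and are preserved by independent sums.

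**Step 2:** We replace $T_j$ with a perturbation that does not depend on which record is changed. Choose $j$ uniformly. Let $Z$ be the sum of two independent copies of $T_j$, with position $j$ then set to an independent uniform value.

Fix $x$, $i$ and $c$. Starting at $x^{i\to c}$, apply (3) twice. First set a uniformly chosen record $j$ to a uniform value. Then set record $i$ to an independent value, which is $x_i$ with probability $1/2$ and is otherwise uniform on the other $q-1$ values. Call the resulting dataset $Y$. Then $f(x^{i\to c})\le e^{4\epsilon}Ef(Y)$.

Outside position $i$, the vectors $Y$ and $x+Z$ have the same law. This is immediate given $j=i$. Given $j\ne i$, position $j$ is uniform and independent of the remaining positions in both vectors, and $T_i$ and $T_j$ have the same law outside $\{i,j\}$.

Conditioned on the other positions, $Z_i$ gives equal probability to all nonzero values. Meanwhile $Y_i$ is independent of the other positions of $Y$. The law of $Y_i$ therefore dominates one half of the conditional law of $x_i+Z_i$.

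Write $f^*_i(x)=\max_c f(x^{i\to c})$, $(Wf)(x)=Ef(x+Z)$ and $\theta=e^{4\epsilon}/2$. Bounding the remaining half of the probability by $f_i^*$, we obtain
$$f_i^*\le\theta\,Wf+\theta\,Wf_i^*.$$
Since $\theta<1$, iteration gives $f_i^*\le\sum_{m\ge1}\theta^mW^mf$. The weights sum to $e^{4\epsilon}/(2-e^{4\epsilon})$, which is at most $e^{10\epsilon}$ for $\epsilon\le1/20$.

Put $\kappa=10\epsilon$. Normalizing the weights gives an operator $S$, which averages over a random translation and does not depend on $i$ or $f$, such that
$$f(y)\le e^\kappa(Sf)(x)\qquad\text{whenever }d(x,y)\le1.\tag{4}$$

**Step 3:** Let $u=\kappa/\alpha-\kappa$, and give $\mathfrak M'$ the rows
$$f'=(1-e^{-u})\sum_{r\ge0}e^{-ur}S^rf.$$
This algorithm adds a data-independent random vector to its input and then runs $\mathfrak M$.

Since $S$ commutes with translations, (4) implies $(S^rf)(y)\le e^\kappa(S^{r+1}f)(x)$ when $d(x,y)\le1$. Summing over $r$ gives $f'(y)\le e^{\kappa+u}f'(x)$. This is the privacy claim, because $\kappa+u=10\epsilon/\alpha$.

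Taking $y=x$ gives $S^rf\ge e^{-\kappa r}f$. By concavity of $s\mapsto1-e^{-s}$,
$$f'\ge\frac{1-e^{-u}}{1-e^{-u-\kappa}}\,f\ge\frac{u}{u+\kappa}\,f=(1-\alpha)f.\qquad\square$$

Under (i), the conclusion does not depend on $n$, $q$, the range or the prior. The two algorithms are within $2\alpha$ in the metric used for the continuity axiom of [1].

## 6 Geometry of Composable Cones

We now let $\mathbb I$ be any finite set with at least two elements, and we assume no symmetry.

**Definition 6.1** (Composable Conic Cost). *A* conic cost *is a function $\rho:\mathbb R^{\mathbb I}_{>0}\to[0,\infty)$ with $\rho(\vec1)=0$ whose sublevel sets are closed under addition and positive scaling. It is* composable *if $\rho(fg)\le\rho(f)+\rho(g)$ for all $f,g$. Its* amortized cost *is then $\bar\rho(f)=\lim_k\rho(f^k)/k$.*

An algorithm with positive rows is charged the largest cost of a row. The next theorem shows that every amortized cost is a form of differential privacy in which a dataset is compared with a weighted family of alternatives.

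**Theorem 6.2.** *A function $\bar\rho:\mathbb R^{\mathbb I}_{>0}\to[0,\infty)$ is the amortized cost of a composable conic cost if and only if*
$$\bar\rho(f)=\sup_{(x,\nu)\in\mathcal N}\ \sum_y\nu(y)\ln\frac{f(x)}{f(y)}\tag{5}$$
*for some nonempty $\mathcal N\subseteq\mathbb I\times\mathbb R^{\mathbb I}_{\ge0}$. Such a function satisfies $\bar\rho(1/f)=\bar\rho(f)$ for all $f$ if and only if it is metric differential privacy [17], that is,*
$$\bar\rho(f)=\max_{x\ne y}\frac{|\ln f(x)-\ln f(y)|}{\Delta(x,y)}$$
*for a metric $\Delta$ that may take the value $\infty$.*

The separation argument below is familiar from tropical convexity [15], and expressions like (5) appear in the large-sample comparison of experiments [16]. For pufferfish, the principle that linear composition forces inequalities in the style of differential privacy is due to [7]. Step 1 of Theorem 5.1 is in the same spirit.

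*Proof:* **Step 1:** Suppose that (5) holds. Then $\bar\rho$ is subadditive on products, and $\bar\rho(f^k)=k\bar\rho(f)$. For $\nu\ne0$, bounding the sum in (5) by $\epsilon$ bounds $f(x)$ by a constant times a weighted geometric mean of $f$. Geometric means are concave and homogeneous, so $\bar\rho$ is a composable conic cost. It equals its own amortized cost.

**Step 2:** Conversely, let $\rho$ be a composable conic cost and put $s(u)=\rho(e^u)$. The box $[e^{-1},e]^{\mathbb I}$ is the convex hull of finitely many points, so $\rho$ is bounded on it by some $c$. Subadditivity gives $|s(u)-s(v)|\le c$ whenever $\|u-v\|_\infty\le1$.

By Fekete's lemma, $\sigma(u)=\lim_{t\to\infty}s(tu)/t=\bar\rho(e^u)$ exists. It is finite, sublinear and unchanged by adding constants to $u$.

Write $u\vee v$ for the coordinatewise maximum. The vector $\ln(e^{tu}+e^{tv})$ is within $\ln2$ of $t(u\vee v)$ in every coordinate. Also, $\rho(e^{tu}+e^{tv})\le\max\{s(tu),s(tv)\}$. Hence $\sigma(u\vee v)\le\max\{\sigma(u),\sigma(v)\}$.

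The set $K=\{\sigma\le1\}$ is therefore closed and convex, contains a neighborhood of $0$, and is closed under maxima and the addition of constants.

**Step 3:** Let $u\notin K$. There is an $x$ for which no $v\in K$ satisfies both $v\le u$ and $v(x)=u(x)$, since otherwise $u$ would be a maximum of members of $K$. So $K$ is disjoint from the open convex set
$$O=\{v:\ v(x)-v(y)>u(x)-u(y)\text{ for all }y\ne x\}.$$
Choose a nonzero linear functional $\ell$ with $\sup_K\ell\le\inf_O\ell$. Because $\ell$ is bounded below on $O$, it has the form
$$\ell(v)=\sum_y\nu(y)\,(v(x)-v(y))$$
with $\nu\ge0$, and $\inf_O\ell=\ell(u)$.

Since $0$ is interior to $K$, we may rescale so that $\sup_K\ell=1$. Then $\ell\le\sigma$ and $\ell(u)\ge1$.

Let $\mathcal N$ contain all pairs $(x,\nu)$ whose functional is at most $\sigma$, including those with $\nu=0$. Their supremum lies between $0$ and $\sigma$, and it is at least $1$ wherever $\sigma>1$. By homogeneity it equals $\sigma$, which proves (5).

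**Step 4:** If $\bar\rho(1/f)=\bar\rho(f)$ for all $f$, then $K=-K$, so $K$ is also closed under minima. Define the metric $\Delta(x,y)=\sup_{v\in K}(v(x)-v(y))$.

Suppose that $u(x)-u(y)<\Delta(x,y)$ for all $x\ne y$. Choose $v_{xy}\in K$ with $v_{xy}(x)=u(x)$ and $v_{xy}(y)\le u(y)$. Then $u=\max_x\min_{y\ne x}v_{xy}$ lies in $K$. By scaling and closedness, $K$ is exactly the set of functions that are $1$-Lipschitz for $\Delta$. This gives the stated formula for $\bar\rho$. The converse is immediate. □

Some costs of the form (5) are not metric. On an interval of integers, pair each interior point $x$ with unit weights at $x-1$ and $x+1$. Every Gaussian row $e^{-(x-\omega)^2/(2s^2)}$ then has cost $1/s^2$, although the ratios of its adjacent entries are unbounded as $\omega$ varies.

Composition alone therefore leaves room for cones other than differential privacy. Under the assumptions of Sections 4 and 5, that room provides little additional utility. We leave open whether the factor $\ln|V|\ln|\Omega|$ in Theorem 4.2 can be removed.
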